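# Testing Implies Estimation for Bounded-Ratio Samplers under Every Conditioning Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Tolerant testers for samplers are usually built from a subroutine that estimates the probability of a single outcome, and each conditioning oracle has needed its own subroutine. We prove a converse that holds for every family of allowed conditioning sets and every target $Q$ on a countable domain. Suppose that identity to $Q$ can be tested at distance $\eta$ with $q$ queries. Then, for samplers within a constant factor of $Q$, masses (on average) and the total variation distance can be estimated to accuracy $O(\eta)$ with $(2q)^{O(q)}\mathrm{poly}(1/\eta)$ queries. For mass estimation, any bound that ignores the domain size must be exponential in a power of $q$. For uniform targets on $n$ points and transitively symmetric oracles, $O(q^2\log^2 n)$ queries suffice at a small fixed accuracy.

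For the same samplers, we also determine the cost of estimating a prescribed mass up to a constant factor, for every oracle, target and point of mass at most $1/2$. An optimal algorithm is a random walk on the conditioning sets whose relative error has an explicit law.

## 1 Introduction

Checking a sampler against its specification from independent samples takes a number of samples polynomial in the domain size. Conditional sampling (Chakraborty et al. 2016; Canonne, Ron and Servedio 2015) removes this obstacle and underlies practical testers (Chakraborty and Meel 2019). A real sampler can be conditioned only on certain sets, such as intervals, pairs or subcubes, and each choice gives a different oracle.

Bhattacharyya et al. (2025) treat intervals. They estimate individual masses with the Tootsie Pop Algorithm (Huber and Schott 2010) and turn these estimates into tolerant testers. The cost depends on a smoothness parameter called *tilt*, and they ask for a lower bound in terms of it.

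Other oracles have been studied one at a time. Mass estimation is understood for prefixes (Adar 2025) and for unrestricted conditioning (Adar, Fischer and Levi 2025). Tolerant testers are known for pairs (Narayanan 2021) and autoregressive models (Price et al. 2026). Several efficient non-tolerant testers avoid mass estimation altogether (Blanca et al. 2022; Adar, Fischer and Levi 2024).

This leaves two questions. *Can every oracle that supports testing also estimate masses? What determines the cost of estimating a mass?*

We answer both for samplers whose probabilities are within a bounded factor of the target's. This class includes the multiplicatively close samplers that practical testers must accept. The first answer is yes, which parallels the theorem of Fischer and Newman (2007) that testable properties of dense graphs are estimable. The second answer is an effective resistance. We know of no earlier result of either kind for arbitrary conditioning oracles.

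**Organization.** Section 2 gives the definitions and Section 3 the results. Section 4 describes the algorithms, and Section 5 constructs the hard oracle. All proofs are in the supplementary material.

## 2 Preliminaries

Let $D$ be a countable domain with at least two elements. The known target $Q$ is positive on $D$. The unknown distribution is $P$, and $f=P/Q$. Write $P_S,Q_S$ for the distributions conditioned on $S$. The symbols $\mathbb E_S$ and $\mathrm{Var}_S$ refer to $Q_S$, and $g_S=\mathbb E_Sg$. Thus $f_S=P(S)/Q(S)$ and $d_{TV}(P,Q)=\mathbb E_Q(1-f)_+$.

**Access to Distributions.** An *oracle* is a family $\mathcal F$ of nonempty subsets of $D$ with $D\in\mathcal F$. A query $S\in\mathcal F$ returns a sample from $P_S$, or reports failure if $P(S)=0$. We count only queries. An *$\eta$-tester* accepts $Q$ and rejects every $P$ with $d_{TV}(P,Q)\ge\eta$, each with probability at least $2/3$.

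**Definition 1 (Safe estimator).** $P$ is *$B$-bounded* if $\sup f\le B\inf f$. An algorithm that outputs a number or $\bot$ is *$(B,\delta)$-safe* if:

- for every $P$, it outputs an inaccurate number with probability at most $\delta$;
- for every $B$-bounded $P$, it outputs $\bot$ with probability at most $\delta$.

When $\delta=1/10$ we say *$B$-safe*.

For $\varepsilon\le1/4$, a $3$-safe distance estimator with accuracy $(\eta-\varepsilon)/3$ distinguishes $\sup|f-1|\le2\varepsilon$ from $d_{TV}(P,Q)\ge\eta$, by rejecting on $\bot$. This is the task of $\mathsf{ERtoltest}$ in Bhattacharyya et al. (2025). No promise is needed in the far case.

**Definition 2 (Resistance).** For $x\in D$, let
$$R(x)=\sup\{g(x)-g_D:\ g\text{ bounded},\ \mathrm{Var}_S\,g\le1\text{ for all }S\in\mathcal F\}.$$

Cauchy–Schwarz gives $R(x)^2\le1/Q(x)$. If $Q(x)\le1/2$, the function $2\cdot\mathbf 1_x$ gives $R(x)\ge1$.

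## 3 Our Contributions

**Theorem 1 (Testing implies estimation).** *Suppose that $(\mathcal F,Q)$ has an $\eta$-tester making $q\ge1$ queries, and let $B\ge1$.*

*(a) Each of the following takes at most $(2Bq)^{O(B^4q)}\eta^{-O(1)}$ queries:*

- *Given $x$, output $\tilde f(x)$ such that $\mathbb E_{x\sim Q}\mathbb E|\tilde f(x)-f(x)|\le5B\eta$ for every $B$-bounded $P$.*
- *$B$-safely estimate $d_{TV}(P,Q)$ to within $3B\eta$.*

*(b) Suppose also that $\eta\le1/60$, that $Q$ is uniform on $n$ points, and that $\mathcal F$ is invariant under a transitive permutation group. Then $R(x)=O(q\log n)$ for all $x$. Hence, for every $\varepsilon\in(0,1]$, any mass (to a factor $1\pm\varepsilon$) and the distance (to within $\varepsilon$) can be $B$-safely estimated with $O(Bq^2\log^2n\cdot\varepsilon^{-2}\log^2(2/\varepsilon))$ queries.*

**Theorem 2 (Instance-optimal mass estimation).** *Let $(\mathcal F,Q)$ be arbitrary, $\varepsilon\in(0,1]$ and $\delta\le1/10$.*

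*(a) $P(x)$ can be $(B,\delta)$-safely estimated to a factor $1\pm\varepsilon$ with $O\big(B(1+R(x)^2)\,\varepsilon^{-2}\log(1/\delta)\big)$ queries.*

*(b) If $Q(x)\le1/2$, $B\ge2$ and $\varepsilon\le1/15$, every such estimator needs $\Omega\big(R(x)^2\varepsilon^{-2}\log(1/\delta)\big)$ queries.*

*(c) For any $K\subseteq D$ with $Q(K)\ge1-\varepsilon/4$, the distance $d_{TV}(P,Q)$ can be $B$-safely estimated to within $\varepsilon$ with $O\big(B\,\mathbb E_Q[(1+R^2)\mathbf 1_K]\,\varepsilon^{-2}\log^2(2/\varepsilon)\big)$ queries.*

**Theorem 3 (An exponential loss is necessary).** *For every large integer $L$, some finite $(\mathcal F,Q)$ has an $L^{-3}$-tester making $L^{19}$ queries, while the mass estimation guarantee of Theorem 1(a) with $B=2$ needs more than $2^{L/2}$ queries.*

**Technical Novelty.** For Theorem 1(a), we use the tester to repair the sampler. We learn rejection probabilities that make the tester accept, and their reciprocals are approximately proportional to $f$. The potential argument is a form of boosting, as in Trevisan, Tulsiani and Vadhan (2009). The new step is to extract from an adaptive tester an update that can be evaluated at one point without knowing $P$.

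The walk in Theorem 2 is simulated tempering (Marinari and Parisi 1992; Geyer and Thompson 1995) on the conditioning sets. Fotakis, Kalavasis and Tzamos (2022) reweight a related chain for perfect sampling. Our weights come from a duality in the spirit of Elfving (1952), and our exponential clocks follow Huber (2017). Our contribution is that the best commute time matches the lower bound for all adaptive algorithms.

Theorem 1(b) combines region growing (Leighton and Rao 1999) with an operator-norm information bound of the kind used by Acharya et al. (2020).

**Notable Features of our algorithms.** The resistance is often easy to evaluate.

**Corollary 4.** *(a) Let $Q$ be uniform on $[\ell]^d$, with $\ell\ge2$ a power of two, and let $\mathcal F$ be the axis-parallel boxes. Then $R(x)^2=\Theta(d\log^2\ell)$.*

*(b) Let $D$ be an interval of $\mathbb Z$ and $\mathcal F$ its subintervals. Let $\mathsf{tilt}(x)$ be the supremum over $y\ne x$ of $Q(y)$ divided by the mass of the interval from $x$ to $y$, excluding $y$. Then*
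$$R(x)^2\le2(1+\mathsf{tilt}(x))\big(1+\log_2(1/Q(x))\big)^2.$$
*If both neighbours of $x$ have mass at least $TQ(x)$, where $T\ge1$, then $R(x)^2\ge T/4$.*

For samplers that are $2$-bounded relative to uniform, a prescribed mass therefore costs $\Theta(\varepsilon^{-2}\log^2n)$ interval queries on $[n]$, and $\Theta(d/\varepsilon^2)$ subcube queries on $\{0,1\}^d$.

The option of answering $\bot$ cannot be removed. Let $Q$ be uniform on $[n]$, and allow $D$ and the pairs $\{1,x\}$. Then $R\le4$, so testing takes a constant number of queries. If $P$ vanishes exactly at $1$, the pairs are useless, and distance estimation inherits the $\Omega(\sqrt n)$ bound for plain samples (Paninski 2008).

## 4 Our Algorithms

### 4.1 Probability Mass Estimator: $\mathsf{Commute}$

The walk uses weights that depend only on $\mathcal F$, $Q$ and $x$.

**Lemma 5.** *There is a finitely supported distribution $\mu_0$ on $\mathcal F$ such that every $g:D\to[0,1]$ satisfies*
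$$(1-g(x))^2+g_D^2+\mathbb E_{S\sim\mu_0}\mathrm{Var}_S\,g\ \ge\ \frac1{2(2+R(x)^2)}.$$

Let $\mu$ be the average of $\mu_0$ and the point masses at the sets $D$ and $\{x\}$.

> **Algorithm 1: $\mathsf{Commute}(x,k)$**
> 1. Set $S\gets D$ and $t(D),t(\{x\})\gets0$.
> 2. Repeat until $S$ has made $k$ round trips from $D$ to $\{x\}$ and back:
>    - If $S\in\{D,\{x\}\}$, add to $t(S)$ a fresh exponential variable of mean $1/\mu(S)$.
>    - Draw $z\sim P_S$. If $S=\{x\}$, take $z=x$.
>    - Move to a set $T\ni z$, chosen with probability proportional to $\mu(T)/Q(T)$.
> 3. Return $t(\{x\})/t(D)$.

**Lemma 6 (Correctness of $\mathsf{Commute}$).** *For every $P$, the algorithm either never halts or halts almost surely. In the second case its output is distributed as $f(x)G'/G$, where $G,G'$ are independent $\mathrm{Gamma}(k,1)$ variables. If $P$ is $B$-bounded, the expected number of steps is at most $6Bk(2+R(x)^2)$.*

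### 4.2 Our Distance Estimator

We use multilevel Monte Carlo (Giles 2008). Put $\psi(t)=(1-t)_+$ and $J=\lceil\log_2(64/\varepsilon^2)\rceil$. Draw $x\sim Q$, and let $F_j$ be an output of $\mathsf{Commute}(x,2^j)$. If $x\in K$, set $Y_0=\psi(F_0)$ and $Y_j=\psi(F_j)-\psi(F_{j-1})$ for $j\ge1$. If $x\notin K$, set $Y_j=0$ and make no query.

For each $0\le j\le J$, average $\lceil960(J+1)2^{-j}\varepsilon^{-2}\rceil$ independent copies of $Y_j$. Return the sum of the averages.

### 4.3 From a Tester to an Estimator: $\mathsf{Repair}$

A *weight procedure* $W$ is a randomized oracle algorithm that maps $z\in D$ to a number in $[1/B,1]$. Let $w(z)$ be its mean, and let $P^w$ be proportional to $Pw$. To sample exactly from $P^w_S$, draw $z\sim P_S$ and keep it with probability $W(z)$, repeating if necessary. Oracle failures are passed on. At most $B$ attempts are needed on average.

Fix a tester that makes exactly $q$ queries. Simulate it on $Q$ and stop at a uniformly random query. Let $\sigma$ be its state (its coins and earlier answers), $S$ the queried set, and $Z\sim Q_S$ the answer. The law of $(\sigma,Z)$ is known.

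A *continuation* $C(\sigma,z)$ answers the pending query with $z$ and all later queries from $P^w$. It returns $1$ if the tester rejects and $0$ otherwise. Put $N=\lceil(288B^4q)^2\rceil$. Every call below uses fresh randomness.

> **Algorithm 2: $\mathsf{Repair}(W)$, on input $z$**
> 1. Repeat $N$ times:
>    - Draw $\sigma$ from its law given $Z=z$.
>    - Let $\hat\beta$ be the average of $N$ copies of $C(\sigma,z')-C(\sigma,z'')$, with $z'\sim P^w_S$ and $z''\sim Q_S$.
>    - Set $U=\mathrm{sign}(\hat\beta)\,(C(\sigma,z)-C(\sigma,z''))$, with a new $z''\sim Q_S$.
>    - Record $W(z)-U/(8B^2)$.
> 2. Return the average of the records, clipped to $[1/B,1]$.

If $\Pr(Z=z)=0$, take $U=0$. The result is a new weight procedure, with mean $w'$.

For $B$-bounded $P$, the ideal weight is $w^*=(\inf f)/f\in[1/B,1]$. Define
$$\Phi(w)=\mathbb E\,\frac{(w(Z)-w^*(Z))^2}{w^*(Z)}\in[0,B].$$

**Lemma 7 (Correctness of $\mathsf{Repair}$).** *If $P$ is $B$-bounded and the tester rejects $P^w$ with probability at least $1/2$, then $\Phi(w')\le\Phi(w)-1/(96B^3q)$.*

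## 5 An Oracle with Cheap Testing and Costly Estimation

Let $m=2^L$ and $V=\{0,1\}^m$. The domain consists of two copies $X,H$ of $V$ and one further point $\star$. The target gives each point of $X$ weight $m$, each point of $H$ weight $1$, and $\star$ weight $\binom m2$, and is then normalized. Thus $Q(X)\ge1-2/m$.

Let $N_j(v)$ be the set of points of $H$ at Hamming distance $j$ from $v$. The allowed sets are
$$D,\qquad H,\qquad N_1(v),\qquad\{x\}\cup N_1(x),\qquad\{\star\}\cup N_2(v)\qquad(v\in V,\ x\in X).$$

The oracle ties $f(x)$ to a one-step average over $H$, and it measures two-step averages. This certifies that the one-step averages are nearly constant. Recovering their individual values is a deconvolution problem, which we show to be exponentially costly.

## 6 Conclusion

For bounded-ratio samplers, every conditioning oracle that supports identity testing also supports mass and distance estimation. The resistance determines the cost of a prescribed mass.

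**Limitations of our work.** We bound queries, not running time. The lower bounds of Theorems 2 and 3 concern masses, not distances. The domain in Theorem 3 is doubly exponential in $L$, so a bound of $\mathrm{poly}(q,\log n,1/\eta)$ for all finite oracles is not ruled out.

# Supplementary Material

## A Extended Preliminaries

**Networks** (Levin and Peres 2017, Chapters 9–10). Consider the random walk on a finite connected network with symmetric conductances $c(S,T)$, loops allowed. Put $\pi(S)=\sum_Tc(S,T)$. The effective conductance between nodes $a$ and $b$ is
$$\mathcal C=\min\Big\{\tfrac12\sum_{S,T}c(S,T)(v(S)-v(T))^2:\ 0\le v\le1,\ v(a)=0,\ v(b)=1\Big\}.$$
From $a$, the walk reaches $b$ before returning with probability $\mathcal C/\pi(a)$. The expected length of a round trip is $\sum_S\pi(S)/\mathcal C$.

**Gaussian bounds** (Boucheron, Lugosi and Massart 2013). Let $\mathcal N$ be a standard Gaussian measure and $F$ a real $\sqrt\lambda$-Lipschitz function. Then $\mathrm{Var}_{\mathcal N}F\le\lambda$, and every distribution $\nu$ satisfies
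$$\mathbb E_\nu F\le\mathbb E_{\mathcal N}F+\sqrt{2\lambda\,\mathrm{KL}(\nu\|\mathcal N)}.$$

**Gamma variables.** For $G,G'$ as in Lemma 6,
$$\mathbb E\ln^2(G'/G)=2\sum_{j\ge k}j^{-2}\le4/k.\tag{1}$$

## B Correctness Proofs of Subroutines

### Proof of Lemma 5

For every $g$ we have $\sup_S\mathrm{Var}_Sg\ge(g(x)-g_D)^2/R(x)^2$. The numbers $1-g(x)$, $g_D$ and $g(x)-g_D$ sum to $1$. By Cauchy–Schwarz, the supremum of the left side over $\mu_0$ is therefore at least $1/(2+R(x)^2)$.

The left side is linear in $\mu_0$. It is convex in $g$, and by dominated convergence it is continuous on the compact product space $[0,1]^D$. The minimax theorem (Sion 1958) exchanges $\min_g$ and $\sup_{\mu_0}$. Choose $\mu_0$ attaining at least half of the supremum. ∎

### Proof of Lemma 6

Put $M(z)=\sum_T\mu(T)Q_T(z)$. The successive sets form the random walk with conductances
$$c(S,T)=\sum_z\frac{f(z)\,\mu(S)Q_S(z)\,\mu(T)Q_T(z)}{M(z)},\qquad\pi(S)=\mu(S)f_S.$$
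If $\{x\}$ is not in the component of $D$, the algorithm never halts. Otherwise let $\mathcal C>0$ be the effective conductance between them.

**Output law.** On each outward trip, the number of visits to $D$ is geometric with parameter $\mathcal C/\mu(D)$. A geometric sum of exponential variables is exponential, so $t(D)$ grows by an exponential variable of mean $1/\mathcal C$. Likewise, on each return trip $t(\{x\})$ grows by an exponential variable of mean $f(x)/\mathcal C$. The strong Markov property makes these increments independent, which gives the stated law.

**Query complexity.** Let $0\le v\le1$ with $v(D)=0$ and $v(\{x\})=1$. Put $g(z)=\sum_S\mu(S)Q_S(z)v(S)/M(z)$, which lies in $[0,1]$. Then
$$\tfrac12\sum_{S,T}c(S,T)(v(S)-v(T))^2=\sum_S\mu(S)\,\mathbb E_S\big[f\,(g-v(S))^2\big].$$
The right side is at least $(\inf f)/3$ times the left side in Lemma 5. Hence $\mathcal C\ge\inf f/(6(2+R(x)^2))$. Since $\sum_S\pi(S)\le\sup f$, the bound follows. ∎

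### Proof of Lemma 7

Let $h_\sigma(z)=\mathbb E\,C(\sigma,z)$, and put
$$\beta_\sigma=\mathbb E_{P^w_S}h_\sigma-\mathbb E_Sh_\sigma,\qquad v_\sigma=\mathrm{Var}_Sh_\sigma,\qquad b=\mathbb E|\beta_\sigma|.$$

**Drift and variance.** Run the tester on $Q$, and let $\sigma_i$ be its state before query $i$. Let $V_i$ be its probability of rejecting if all answers after the $i$-th came from $P^w$. Given $\sigma_i$, the variable $V_i$ has mean $V_{i-1}-\beta_{\sigma_i}$ and variance $v_{\sigma_i}$. Since $\mathbb EV_0\ge1/2$ and $\mathbb EV_q\le1/3$, we get $b\ge1/(6q)$. Moreover,
$$\mathbb E[V_i^2\mid\sigma_i]\ge V_{i-1}^2+v_{\sigma_i}-2|\beta_{\sigma_i}|.$$
Summing over $i$ gives $\mathbb Ev_\sigma\le1/q+2b\le8b$.

**The update direction.** Let $s_\sigma=\mathbb E[\mathrm{sign}\,\hat\beta\mid\sigma]$. Because $\mathrm{sign}(\hat\beta)\beta\ge|\beta|-2|\hat\beta-\beta|$, we have $s_\sigma\beta_\sigma\ge|\beta_\sigma|-2/\sqrt N$. On input $z$, the mean of $U$ is
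$$u(z)=\mathbb E\big[s_\sigma(h_\sigma(Z)-\mathbb E_Sh_\sigma)\mid Z=z\big].$$
Jensen's inequality gives $\mathbb Eu(Z)^2\le\mathbb Ev_\sigma\le8b$.

Put $g=w/w^*\in[1/B,B]$, so that $P^w_S=Q_S\,g/g_S$. Then
$$\mathbb E[u(Z)(g(Z)-1)]=\mathbb E[s_\sigma\beta_\sigma g_S]\ge b/B-2B/\sqrt N.$$

**The potential.** Let $\theta=1/(8B^2)$, and let $\bar w$ be $w-\theta u$ clipped to $[1/B,1]$. Clipping does not increase the distance to $w^*$, so
$$\Phi(\bar w)\le\Phi(w)-2\theta\Big(\frac bB-\frac{2B}{\sqrt N}\Big)+8\theta^2Bb\le\Phi(w)-\frac b{8B^3}+\frac1{\sqrt N}.$$
Each record has mean $w(z)-\theta u(z)$ and variance at most $1$. Hence $|w'-\bar w|\le1/\sqrt N$ pointwise, and $\Phi(w')\le\Phi(\bar w)+2B/\sqrt N$. Altogether,
$$\Phi(w')\le\Phi(w)-\frac1{48B^3q}+\frac{3B}{\sqrt N}\le\Phi(w)-\frac1{96B^3q}.\qquad∎$$

## C Proofs of our main results

### C.1 Proof of Theorem 2

**(a)** Run $\mathsf{Commute}$ with $k=\lceil160/\varepsilon^2\rceil$, stopping after $60Bk(2+R(x)^2)$ steps. By Lemma 6 and (1), for every $P$ the run returns a number outside $(1\pm\varepsilon)f(x)$ with probability at most $1/10$. For $B$-bounded $P$, it is stopped with probability at most $1/10$.

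Make $O(\log(1/\delta))$ independent runs. Output $\bot$ if at least a third are stopped, and otherwise output $Q(x)$ times the median returned value. An inaccurate median requires at least a third of all runs to be inaccurate. Hoeffding's inequality gives both guarantees.

**(b)** By Definition 2 and rescaling, there are $r\ge\max(1,R(x)/2)$ and $g$ with $g_D=0$, $g(x)=1$ and $\mathrm{Var}_Sg\le r^{-2}$ for all $S$. Let $\bar g$ be $g$ clipped to $[-1,1]$. Clipping does not increase variances, and
$$|\bar g_D|\le\mathbb E_Q(|g|-1)_+\le\mathbb E_Qg^2/4\le1/4.$$

Define $P$ by $f=1+4\varepsilon(\bar g-\bar g_D)$. Then $f\in[2/3,4/3]$, so $P$ is $2$-bounded. Also $f(x)\ge1+3\varepsilon$, so no output is accurate for both $P$ and $Q$. The estimator thus distinguishes them with error at most $2\delta$, which requires divergence $\Omega(\log(1/\delta))$ between the transcripts. Each query contributes at most
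$$\mathrm{KL}(P_S\|Q_S)\le\mathrm{Var}_S(f)/f_S^2\le36\varepsilon^2/r^2.$$
The chain rule gives the bound.

**(c)** First consider an ideal experiment in which every non-halting call also returns a draw of $f(x)G'/G$. The map $s\mapsto\psi(e^s)$ is $1$-Lipschitz, so (1) gives $\mathbb E(\psi(F_j)-\psi(f(x)))^2\le4\cdot2^{-j}$. Therefore $\mathbb EY_j^2\le24\cdot2^{-j}$.

The estimator of Section 4.2 then has variance at most $\varepsilon^2/40$ and bias at most $Q(D\setminus K)+2\cdot2^{-J/2}\le\varepsilon/2$. By Chebyshev's inequality it is inaccurate with probability at most $1/10$. Whenever the real algorithm halts, it agrees with the ideal one.

The algorithm requests $O(J^2/\varepsilon^2)$ round trips. For $B$-bounded $P$, Lemma 6 bounds its expected cost by the stated quantity. Output $\bot$ once ten times this bound is exceeded. ∎

### C.2 Proof of Theorem 1(a)

Let $W_0\equiv1$ and $W_{t+1}=\mathsf{Repair}(W_t)$. For each $t\le96B^4q+1$, estimate to within $1/20$ the probability that the tester rejects $P^{w_t}$. Use enough repetitions that all estimates are accurate except with probability $\eta/100$. Select a $w=w_t$ whose estimate is at most $0.55$, and output $\bot$ if there is none. Assume below that the estimates are accurate.

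**Completeness.** Let $P$ be $B$-bounded. Since $0\le\Phi\le B$, Lemma 7 shows that some $P^{w_t}$ is rejected with probability below $1/2$. So a weight is selected.

**Soundness.** For every $P$, a selected $P^w$ is rejected with probability at most $0.6$. Hence $d_{TV}(P^w,Q)<\eta$. Put $\hat f=w^{-1}/\mathbb E_Q[w^{-1}]$. The distributions $P$ and $Q\hat f$ are the normalizations of $P^w/w$ and $Q/w$, so
$$\mathbb E_Q|f-\hat f|\le\frac{2\,\|(P^w-Q)/w\|_1}{\|Q/w\|_1}\le4B\eta.$$

Since $w\in[1/B,1]$, averaging $\mathrm{poly}(B/\eta)$ runs of the selected procedure, at $x$ and at points drawn from $Q$, estimates $\hat f(x)$ with mean error at most $\eta/2$. In the same way we estimate $\mathbb E_Q(1-\hat f)_+$ to within $\eta$ with probability $0.99$. This last quantity is within $2B\eta$ of $d_{TV}(P,Q)$.

**Query complexity.** Let $c_t$ bound the expected cost of $W_t$ over all inputs and all $P$. A query to $P^{w_t}$ costs at most $B(c_t+1)$ in expectation. Thus $c_{t+1}+1\le(2Bq)^{O(1)}(c_t+1)$, and the total expected cost has the stated form. Output $\bot$ after $100/\eta$ times this bound.

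For mass estimation, replace $\bot$ by $1$ and clip the output to $[0,B]$. The exceptional events then add at most $B\eta/50$ to the mean error, for a total below $5B\eta$. ∎

### C.3 Proof of Theorem 1(b)

**Lemma 8.** *Let $\lambda\le1/80$, and let $\phi$ map $D$ to unit vectors in a Euclidean space. Suppose that $\|\phi_D\|^2\le\lambda$, and that $\mathrm{Var}_S\langle v,\phi\rangle\le\lambda$ for all unit $v$ and all $S\in\mathcal F$. If an $\eta$-tester with $\eta\le1/60$ makes $q\ge1$ queries, then $1/\lambda=O(q^2)$.*

*Proof.* Put $a=30\eta\le1/2$. For $\xi\sim\mathcal N$, let $g=\sin\langle\xi,\phi\rangle$, and let $P^\xi$ be proportional to $Q(1+ag)$.

**Distance.** We have $\mathbb E_\xi\mathbb E_Qg^2=(1-e^{-2})/2$. As a function of $\xi$, $g_D$ is odd and $\sqrt{2\lambda}$-Lipschitz, so $\mathbb Eg_D^2\le2\lambda$. Hence $\mathbb E\,\mathrm{Var}_Dg\ge0.4$, and $\mathrm{Var}_Dg\ge1/5$ with probability at least $1/4$. On that event $\mathbb E_Q|g-g_D|\ge1/10$, so $d_{TV}(P^\xi,Q)\ge a/30=\eta$. Our prior is $\mathcal N$ conditioned on this event.

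**One query.** Fix $S$ and $h$ with $h_S=0$ and $\mathbb E_Sh^2\le1$. Put $r=\phi-\phi_S$ and $F(\xi)=\mathbb E_S[he^{i\langle\xi,r\rangle}]$. Then $|\mathbb E_S[hg]|\le|F|$, and $F$ is $\sqrt\lambda$-Lipschitz by Cauchy–Schwarz.

The Gaussian mean of $F$ is $\mathbb E_S[he^{-\|r\|^2/2}]$. The exponent is nonpositive and equals a constant plus $\langle\phi_S,r\rangle$, so this mean has modulus at most $\sqrt\lambda$. Applying the variance bound to the real and imaginary parts gives $\mathbb E_{\mathcal N}|F|^2\le3\lambda$. For every law $\nu$ of $\xi$, it follows that
$$(\mathbb E_\nu|F|)^2\le5\lambda(1+\mathrm{KL}(\nu\|\mathcal N)).$$
The mean of $h$ under $P^\xi_S$ is $a\mathbb E_S[hg]/(1+ag_S)$. Maximizing over $h$ gives
$$\chi^2\big(\mathbb E_\nu P^\xi_S\,\big\|\,Q_S\big)\le20a^2\lambda\,(1+\mathrm{KL}(\nu\|\mathcal N)).\tag{2}$$

**All queries.** Each answer carries at most $\max_{\xi,S}\chi^2(P^\xi_S\|Q_S)\le4a^2$ nats about $\xi$. So at every step the posterior $\nu$ satisfies $\mathbb E\,\mathrm{KL}(\nu\|\mathcal N)\le\ln4+4a^2q$. By (2) and the chain rule, the transcript under the prior has divergence at most $20a^2\lambda q(3+4a^2q)$ from the transcript under $Q$. Pinsker's inequality requires this to be at least $2/9$. ∎

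We now build $\phi$. Fix $x$, and choose $g$ with $g_D=0$, $g(x)=R(x)$ and $\mathrm{Var}_Sg\le1$ for all $S$. Put $\ell=\lceil\log_2n\rceil$ and $s=R(x)/(3\ell)$. We may assume $s\ge20$, since otherwise $R(x)=O(\log n)$.

The numbers $p_j=Q(g\ge3js)$ satisfy $p_\ell\ge1/n$, so $p_{j+1}\ge p_j/2$ for some $0\le j<\ell$. Let $t=3js$, and let $u$ be $(g-t-2s)/s$ clipped to $[0,1]$. Then $\alpha:=\mathbb E_Qu^2\ge p_j/2$.

Let $\gamma$ range over the group, and define $\phi(z)=(u(\gamma z)/\sqrt\alpha)_\gamma$, with the inner product that averages over $\gamma$. By transitivity, $\|\phi(z)\|=1$. For $h$ as in Lemma 8,
$$\|\mathbb E_S[h\phi]\|^2=\alpha^{-1}\,\mathbb E_\gamma\big(\mathbb E_S[h\cdot(u\circ\gamma)]\big)^2.$$
We bound each square by applying Chebyshev's inequality to $g$ on the set $\gamma S\in\mathcal F$.

- If $g_{\gamma S}\le t+s$, then $Q_{\gamma S}(u>0)\le s^{-2}$. The square is at most $s^{-2}\mathbb E_S[h^2(u\circ\gamma)^2]$, whose average over $\gamma$ is at most $\alpha/s^2$.
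- Otherwise $Q_{\gamma S}(g\ge t)\ge1/2$. The square is at most $\mathrm{Var}_{\gamma S}u\le s^{-2}\le2s^{-2}Q_{\gamma S}(g\ge t)$. The last expression has average $2p_j/s^2\le4\alpha/s^2$.

Thus $\mathrm{Var}_S\langle v,\phi\rangle\le5/s^2$ for all unit $v$. Also $\|\phi_D\|^2=u_D^2/\alpha\le Q(u>0)\le s^{-2}$. Lemma 8 with $\lambda=5/s^2$ gives $s=O(q)$, so $R(x)=O(q\log n)$. Theorem 2 gives the estimators. ∎

### C.4 Proof of Theorem 3

We use the oracle of Section 5. Let $h$ be the restriction of $f$ to $H$, viewed as a function on $V$, and let $\bar h$ be its mean. Let $A$ and $A_2$ be the operators that average over $N_1$ and $N_2$. Then $A$ is self-adjoint and $A^2=I/m+(1-1/m)A_2$.

**The tester.** Put $\eta=L^{-3}$ and $\tau=c\eta^2$ for a small constant $c$. The tester draws $O(1/\tau)$ points for each of these conditions and checks them:

1. For uniform $x\in X$: $f(x)\ge(1-\tau)Ah(x)$.
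2. For $x\sim P$: $x\in X$ and $f(x)\le(1+\tau)Ah(x)$.
3. For uniform $v$: $A_2h(v)\ge(1-\tau)f(\star)$.
4. For $v\sim P_H$: $A_2h(v)\le(1+\tau)f(\star)$ and $h(v)\le\tau mA^2h(v)$.

The sets $\{x\}\cup N_1(x)$ and $\{\star\}\cup N_2(v)$ provide coins with odds $f(x):Ah(x)$ and $f(\star):A_2h(v)$. These coins are fair under $Q$, and a violation biases them by $\Omega(\tau)$.

For the final inequality, query $N_1(x)$ at a random neighbour $x$ of $v$. By Jensen's inequality, the answer is $v$ with probability at least $h(v)/(mA^2h(v))$. Under $Q$ this probability is $1/m$.

The tester also rejects on an oracle failure. With $O(\tau^{-3}\log(1/\tau))\le L^{19}$ queries, it accepts $Q$ with probability at least $2/3$. It rejects with probability at least $2/3$ whenever some condition fails with probability above $\tau$.

**Soundness.** Suppose that each condition holds with probability at least $1-\tau$. Condition 2 gives $\bar h\ge(1-\tau)/(1+\tau)$, and condition 3 gives $\bar h\ge(1-\tau)^2f(\star)$.

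Let $h'$ equal $h$ where condition 4 holds and $0$ elsewhere. Taking expectations uniformly over $V$, we have $\mathbb Eh'\ge(1-\tau)\bar h$. On the support of $h'$,
$$A^2h\le A_2h/(1-\tau)\le(1+O(\tau))\bar h.$$
Therefore $\mathbb E(Ah')^2=\mathbb E[h'A^2h']\le(1+O(\tau))\bar h^2$, and $Ah'$ has variance $O(\tau)\bar h^2$. Since $Ah\ge Ah'$,
$$\mathbb E(1-Ah)_+\le\mathbb E(1-Ah'/\bar h)_++(1-\bar h)_+=O(\sqrt\tau).$$
Condition 1 now gives $d_{TV}(P,Q)\le O(\sqrt\tau)+2/m<\eta$.

**The hard samplers.** By A. Markov's inequality, polynomials $p$ of degree at most $L$ satisfy $|p'(0)|\le4L^2\max_{[0,1/2]}|p|$. By duality, there is a finitely supported signed measure $\nu$ on $[0,1/2]$, with $\sum_u|\nu(u)|=1$, such that $\int p\,d\nu=\kappa p'(0)$ for all these $p$, where $\kappa\ge1/(4L^2)$.

For each $u$ in its support, tensor products of two unit vectors with inner product $u$ give unit vectors $\phi_u(v)$ with $\langle\phi_u(v),\phi_u(v')\rangle=u^{\mathrm{dist}(v,v')}$. Define the unit vectors
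$$\phi(v)=\bigoplus_u\sqrt{|\nu(u)|}\,\phi_u(v),\qquad\theta_x=\bigoplus_u\mathrm{sign}(\nu(u))\sqrt{|\nu(u)|}\,\phi_u(x).$$
Then $\langle\theta_x,\phi(v)\rangle=\int u^{\mathrm{dist}(x,v)}d\nu$. This equals $\kappa$ for $v\in N_1(x)$ and has modulus at most $2^{-L}$ otherwise.

Put $a=1/(10\sqrt L)$ and draw $\xi\sim\mathcal N$. For $v\in H$, let $\ln F(v)$ be $a\langle\xi,\phi(v)\rangle$ clipped to $[-1/4,1/4]$. For $x\in X$, let $F(x)$ be the average of $F$ over $N_1(x)$, and let $F(\star)=1$. The distribution $P^\xi\propto QF$ is $2$-bounded.

**A hidden shift.** Fix $x\in X$, and compare $\xi$ with $\xi+\theta_x$. Let $\rho$ be the fraction of $N_1(x)$ that is clipped in either case. The Gaussian tail bound gives $\mathbb E\rho\le2^{-L}$. The shift multiplies $F$ by:

- $e^{a\kappa}$ on the unclipped points of $N_1(x)$;
- $e^{a\kappa}+O(\rho)$ at $x$;
- $1+O(2^{-L})$ outside $\{x\}\cup N_1(x)$, because $|N_1(x)\cap N_1(x')|\le2$ for $x'\ne x$.

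Every allowed set either lies inside $\{x\}\cup N_1(x)$ or gives it conditional mass $O(1/m)$. So the shift changes the law of each answer by $O(\rho+2^{-L})$ in total variation. For an algorithm with at most $2^{L/2}$ queries, it changes the output law by $o(1)$ on average over $\xi$. On the other hand, whenever $\rho\le2^{-L/2}$, which has probability $1-o(1)$, it increases $f(x)$ by at least $a\kappa/3$.

Let $p(\xi)$ be the probability that the algorithm, run on $P^\xi$ and $x$, has error below $a\kappa/6$. We have shown that
$$\mathbb Ep(\xi)+\mathbb Ep(\xi+\theta_x)\le1+o(1).$$
A unit shift changes $\mathcal N$ by less than $0.4$ in total variation, so $\mathbb Ep(\xi)\le3/4$ for large $L$. The expected error at $x$ is therefore at least $a\kappa/24$.

Averaging over $x\sim Q$ gives one $2$-bounded $P^\xi$ with mean error $\Omega(L^{-5/2})$. For large $L$ this exceeds $5B\eta=10L^{-3}$. ∎

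## D Proof of Corollary 4

**(a) Lower bound.** The function $\ln(1+|z-y|)$ has variance at most $8$ for $z$ uniform on any integer interval $I$. To see this, let $M$ be the largest value of $1+|z-y|$ on $I$. If $|I|\le M/2$, all values lie in $[M/2,M]$. Otherwise the variance is at most $(4/M)\sum_{j\le M}\ln^2(M/j)\le8$.

So $g(z)=-(8d)^{-1/2}\sum_i\ln(1+|z_i-x_i|)$ is feasible in Definition 2, and $g(x)-g_D=\Omega(\sqrt d\log\ell)$.

**Upper bound.** Give each coordinate an independent rate-one Poisson clock. When it rings, halve that coordinate's interval toward $x_i$, unless the interval is already a singleton. Let $S_t$ be the box at time $t$, with $S_0=D$.

For each unfinished coordinate, let $\chi_i$ be $1$ on the half containing $x_i$ and $-1$ on the other half. These functions are orthonormal with mean zero on $S_t$. For feasible $g$,
$$\frac d{dt}\mathbb E\,g_{S_t}=\mathbb E\,\mathbb E_{S_t}\Big[g\sum_i\chi_i\Big]\le\sqrt{d\,\Pr(\mathrm{Poisson}(t)<\log_2\ell)}.$$
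Integrating over $t\ge0$ gives $g(x)-g_D=O(\sqrt d\log\ell)$.

**(b)** For feasible $g$ and intervals $I\subseteq I'$, Cauchy–Schwarz gives $|g_I-g_{I'}|\le\sqrt{Q(I')/Q(I)}$. Grow an interval from $\{x\}$, one endpoint at a time, so as to exhaust $D$. Each step multiplies its mass by at most $1+\mathsf{tilt}(x)$.

Record $\{x\}$, and then record the interval whenever its mass has at least doubled since the last record. Once a record has mass at least $1/2$, pass to $D$. This chain has at most $1+\log_2(1/Q(x))$ links, each with mass ratio at most $2(1+\mathsf{tilt}(x))$. Summing along it gives the upper bound.

For the lower bound, $g=\sqrt T\,\mathbf 1_x$ is feasible and $Q(x)\le1/3$, so $R(x)\ge2\sqrt T/3$. ∎
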